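# Continuous vs. Discrete Sampling in Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic diffusion sampler can be described in continuous time, by the probability flow ODE, or in discrete time, by DDIM. Polynomially many steps are known to make the two agree in distribution. Whether they make the two agree *seed by seed* has been open. For general bounded data in dimension $d$, existing bounds amplify errors by $\exp(\Omega(d))$, and no superpolynomial lower bound was known. We show that the number of steps required at constant accuracy and confidence is $\exp(d^{\Theta(1)})$. Measuring curvature along the trajectory, as Elkabetz and Cohen did for gradient flow, we prove that $\exp(O(\sqrt d\log d))$ steps always suffice, and that polynomially many suffice for a dataset of polynomial size. We then construct bounded distributions that require $\exp(d^c)$ steps. The same construction shows that an exponentially small uniform score error can cause constant Wasserstein error in the exact ODE.

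## 1 Introduction

The probability flow ODE [23] assigns a sample to each Gaussian seed, and DDIM [22] is its Euler discretization. Inversion, distillation and consistency training all rely on the assignment itself, and not only on the law of its output. Wasserstein analyses also usually proceed by running the exact and approximate samplers from a common seed. In each case one needs to know how much the flow amplifies a small error.

For data in the unit ball and terminal noise level $\sigma$, the known amplification bound is $\exp(\Theta(\sigma^{-2}))$ [2]. Removing the noise requires $\sigma\lesssim d^{-1/2}$, so this is at least exponential in $d$. The bound uses the worst curvature anywhere in space, and it has been unclear how much it overstates the truth [3]. In particular, a polynomial bound valid for most seeds had been neither proved nor excluded.

Elkabetz and Cohen [11] met a similar obstacle when comparing gradient descent with gradient flow over neural networks. They observed that only the curvature integrated along the trajectory matters, and that this integral can be far smaller than its worst case. We bring their idea to sampling. There the curvature is a posterior covariance, and its integral is controlled by the square root of a mutual information. The idea also drives our lower bound, where it lets us replace the true flow by an explicit chaotic one.

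### 1.1 Contributions

For data in the unit ball, constant accuracy and confidence, and polynomially small terminal noise, we show that:

1. DDIM follows the ODE with $\exp(O(\sqrt d\log d))$ steps for every distribution, and with polynomially many steps for datasets of polynomial size.
2. No time grid with at most $\exp(d^c)$ steps does so for every distribution, even with exact scores.
3. Every accurate approximation of the seed-to-sample map may need a Lipschitz constant of order $\exp(d^c)$.
4. A uniform score error of $\exp(-d^c)$ can move the output *law* of the ODE by a constant in Wasserstein distance.

### 1.2 Paper Organization

Section 2 sets up the two samplers. Section 3 reduces their comparison to a curvature integral, which Section 4 bounds. Section 5 states the lower bounds. Section 6 discusses earlier work and Section 7 concludes. The appendices contain the hard distribution and the remaining proofs.

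## 2 Preliminaries: Sampling as an Initial Value Problem

Let $X\sim\mu$ be bounded in $\mathbb R^d$, let $G$ be an independent standard Gaussian, and put $Z_u=uX+G$. Here $u=1/\sigma$ is the inverse noise level. The posterior of $X$ given $Z_u=z$ is proportional to $e^{u\langle z,x\rangle-u^2|x|^2/2}\mu(dx)$. Denote its mean (the *denoiser*) by $m_u(z)$ and its covariance by $\Sigma_u(z)$. The probability flow ODE is
$$z(0)=g,\qquad z'(u)=m_u(z(u)).\tag{1}$$
Write $\Phi_u(g)=z(u)$. If the seed $g$ is standard Gaussian, the continuity equation gives $z(u)\sim Z_u$. At horizon $U$ the generated sample is $T(g)=\Phi_U(g)/U$, which has the law of $X+G/U$.

On a grid $0=u_0<\dots<u_N=U$ with steps $h_i=u_{i+1}-u_i$, DDIM is
$$z_0=g,\qquad z_{i+1}=z_i+h_i\,m_{u_i}(z_i),\tag{2}$$
with output $z_N/U$. Differentiating the posterior gives, along any curve $z(\cdot)$,
$$\nabla m_u=u\Sigma_u\succeq0,\qquad \tfrac{d}{du}m_u(z(u))=\operatorname{Cov}\big(X,\ \langle z+uz',X\rangle-u|X|^2\big),\tag{3}$$
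where the covariance is taken under the posterior. By the first identity, flow maps and DDIM steps are diffeomorphisms with $1$-Lipschitz inverses.

We use the following form of the result on which [11] is built.

**Theorem 1 (Fundamental Theorem; [15, Theorem I.10.6]).** *Let $z$ solve (1) on $[a,b]$, and let $\bar z$ be continuous and piecewise $C^1$, with total defect*
$$E=|z(a)-\bar z(a)|+\int_a^b|\bar z'-m_u(\bar z)|\,du .$$
*If $\|\nabla m_u\|\le \Lambda(u)$ on the segment between $z(u)$ and $\bar z(u)$, then $|z(b)-\bar z(b)|\le E\exp\int_a^b\Lambda$.*

## 3 Continuous vs. Discrete Sampling: Match Determined by Posterior Covariance

Define the *integrated curvature* of a curve by $K(z)=\int u\|\Sigma_u(z(u))\|\,du$, where $\|\cdot\|$ is the operator norm. Theorem 1 asks for curvature bounds between two curves. Here it is enough to have them on one.

**Theorem 2.** *Let $\mu$ lie in the ball of radius $R$, let $[a,b]\subset[0,U]$ with $UR\ge1$, and let $z,\bar z,E$ be as in Theorem 1. Let $K$ be either $K(z)$ or $K(\bar z)$. If $Ee^{K+1}<1/(2U^3R^3)$, then $|z-\bar z|\le Ee^{K+1}$ on $[a,b]$ and $|K(z)-K(\bar z)|\le1$.*

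*Proof.* Put $r=1/(2U^3R^3)$. The posteriors at two points $v,v'$ within distance $r$ have density ratio at most $e^{2URr}\le1+4URr$. A variance is a minimal mean squared deviation, so the same factor bounds ratios of variances. Hence
$$u\|\Sigma_u(v')\|\le u\|\Sigma_u(v)\|+4UR^3ru .$$
The last term integrates to at most $1$. Applying Theorem 1 up to the first time that $|z-\bar z|=r$ shows that no such time exists. Both claims follow. ∎

## 4 Typical Trajectories Are Mildly Curved

For data in the unit ball, $K$ can equal $U^2/2$: take two equally likely antipodal unit vectors and the seed $0$. Typical seeds do much better.

**Proposition 3.** *Let $\mu$ lie in the unit ball, let $g$ be standard Gaussian, and let $\mathcal I$ be the mutual information between $X$ and $Z_U$. The solution of (1) satisfies*
$$\mathbb E\,K(z)^2\le\tfrac14(1+2\mathcal I)\log(1+U^2).$$

*Proof.* Put $r=u^2$ and $\mathrm{mmse}(r)=\mathbb E\operatorname{tr}\Sigma_u(Z_u)$. We use two standard identities for the Gaussian channel [14, 21]:
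$$\int_0^{U^2}\mathrm{mmse}(r)\,dr=2\mathcal I,\qquad \mathrm{mmse}'(r)=-\mathbb E\operatorname{tr}\Sigma_u(Z_u)^2 .$$
By Cauchy–Schwarz along the trajectory,
$$K^2\le\tfrac14\log(1+U^2)\int_0^{U^2}(1+r)\operatorname{tr}\Sigma_u(z(u))^2\,dr .$$
Since $z(u)\sim Z_u$, the last integral has mean $-\int(1+r)\,\mathrm{mmse}'(r)\,dr$. Integration by parts bounds this by $1+2\mathcal I$. ∎

Combining this with Theorem 2 gives a guarantee for the discrete sampler.

**Theorem 4.** *Let $\mu$ lie in the unit ball, let $U\ge1$ and $\varepsilon,\delta\in(0,1)$, and put*
$$K_\delta=\sqrt{(1+2\mathcal I)\log(1+U^2)/(2\delta)} .$$
*Run DDIM with steps at most $h$ and with a denoiser whose uniform error is at most $\varepsilon_m$. If*
$$h\big(\sqrt{2d/\delta}+5U\big)+\varepsilon_m<\min\{\varepsilon,\tfrac12U^{-4}\}\,e^{-K_\delta-1},$$
*then $|z_N/U-T(g)|\le\varepsilon$ with probability at least $1-\delta$.*

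*Proof.* By Markov's inequality, $K(z)\le K_\delta$ and $|g|\le\sqrt{2d/\delta}$ with probability at least $1-\delta$. The polygon $\bar z$ through the iterates has speed at most $2$. So (3) gives $|\frac d{du}m_u(\bar z)|\le|g|+5U$, and therefore $E\le U(h(|g|+5U)+\varepsilon_m)$. Apply Theorem 2. ∎

Fix $\varepsilon,\delta$ and let $U=\mathrm{poly}(d)$. Since $\mathcal I\le\frac d2\log(1+U^2/d)$, a uniform grid with $\exp(O(\sqrt d\log d))$ steps works for every $\mu$.

If $\mathcal N$ balls of radius $1/U$ cover the support, conditioning on the ball gives $\mathcal I\le\log\mathcal N+\frac12$. Then $\mathrm{poly}(d)\exp(O(\sqrt{\log\mathcal N\log d}))$ steps suffice. This is polynomial for any polynomial number of atoms, with no assumption on their weights or separation.

## 5 Superpolynomial Amplification Is Unavoidable

There is an absolute constant $c_0>0$ such that the next three theorems hold for all sufficiently large $d$ and every horizon $d^2\le U\le\exp(d^{c_0})$. In each, $\mu$ is finitely supported in the unit ball of $\mathbb R^d$, and $g$ is standard Gaussian.

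**Theorem 5.** *There are $\mu$ and a vector $v$ with $|v|\le\exp(-d^{c_0})$ such that $|T(g+v)-T(g)|\ge c_0$ with probability $1-o(1)$. Consequently, any map that is within $c_0/3$ of $T$ with probability at least $2/3$ has Lipschitz constant at least $\frac{c_0}3\exp(d^{c_0})$.*

*Proof sketch (for complete proof see Subappendix B.1).* We add up $k=d^{\Omega(1)}$ layers, each a randomly rotated product of many copies of one code. A layer looks Gaussian above a sharp noise threshold and is decodable below it. The flow therefore processes the layers one at a time and passes on a Gaussian residual.

In each layer, some copy of the code comes close to a tie between two codewords. This stretches the residual enough to double the angle between two seeds. Theorem 2 shows that the true flow follows this description. ∎

**Theorem 6.** *For every grid with $N\le\exp(d^{c_0})$ steps there is $\mu$ for which DDIM, with the exact denoiser, satisfies $|z_N/U-T(g)|\ge c_0$ with probability at least $1/5$.*

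*Proof sketch (for complete proof see Subappendix B.2).* Mix the sensitive distribution with a distant translate of tiny weight. For both samplers this amounts to shifting the seed. The two shifts differ by a quadrature error, which the flow then amplifies. ∎

**Theorem 7.** *There are $\mu$ and a smooth field $\hat m$ with $\sup_{u,z}|\hat m_u(z)-m_u(z)|\le\exp(-d^{c_0})$ such that the output law of the ODE driven by $\hat m$ is at $W_1$ distance at least $c_0$ from $\mu$.*

*Proof sketch (for complete proof see Subappendix B.3).* Most tiny cubes of seeds reach more than one atom. A tiny field can steer each cube toward a preferred atom. ∎

In the other direction, for $U=\mathrm{poly}(d)$, Theorem 4 shows that a uniform error of $\exp(-O(\sqrt d\log d))$ suffices for any fixed $W_1$ accuracy.

## 6 Related Work

Analyses of deterministic samplers compare either densities or trajectories. Density comparisons give polynomial guarantees in total variation, provided that the score's Jacobian is also accurate [20] or a stochastic corrector is added [4]. They do not say which seed leads to which sample. Accuracy of the score in $L^2$ alone is known to be insufficient in total variation [20] and in Wasserstein distance [26]. Theorem 7 gives Wasserstein failure under an exponentially small *uniform* error.

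Trajectory comparisons require log-concavity [12], assume a global bound on posterior covariances [1], or pay $\exp(\Theta(R^2/\sigma^2))$ [2]. Brosse and Dalalyan [3] bound the local error for arbitrary data and treat amplification as an a posteriori quantity. Gao, Li, Shi and Zhou [13] compare stability certificates for distillation, and note that this yields no approximation lower bound. Theorem 5 provides such a bound. Zhang et al. [25] argue that sparsity of the data makes the flow unstable, and Jiao et al. [18] show that DDIM has order at most one. We know of no earlier superpolynomial lower bound on its number of steps, and no general upper bound of the form $\exp(o(d))$.

Several of our tools are borrowed. Theorem 2 adapts the method of [11]. Averaging logarithmic expansion over a flow with controlled marginals goes back to Crippa and De Lellis [7], and Cont [5] applies their estimates to the probability flow. Hiro [17] uses mutual information to bound local errors of the stochastic sampler, while retaining an exponential amplification factor. Xun and Price [24] use the sharp threshold of a random code to prove a $\widetilde\Omega(\sqrt d)$ query lower bound. Our construction also draws on superposition coding [6], soft covering [8, 16], and the rotation argument of Kindler and O'Donnell [19].

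## 7 Conclusion

### 7.1 Summary

The curvature met by a typical diffusion trajectory is governed by the square root of the information it reveals. This makes seed-by-seed discretization subexponential for all bounded data, and polynomial for small datasets. It is not polynomial in general.

### 7.2 Discussion

Our exponent $c_0$ is very small, and the best exponent, which lies between $c_0$ and $1/2$, remains to be determined. Theorem 6 is a minimax statement: the distribution may depend on the grid. It concerns Euler's method and does not rule out solvers of growing order with exact scores. Theorems 5 and 7 concern the flow itself, so no choice of solver avoids them.

## Appendix A. The Hard Distribution

### A.1 Notations

Let $k$ be a large integer, and set
$$s=k^8,\quad n=s^4,\quad L=s^{70},\quad D=nL=s^{74},\quad P=s/n,\quad \Delta=1/k,\quad M=\lfloor e^{s/2}\rfloor .$$
The letters $c,C$ denote absolute constants that may change from line to line, and $\gamma$ is the standard Gaussian measure. A quantity is *negligible* if it is at most $e^{-ck^6}$. We rescale to the unit ball only in Appendix B.

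Put $t=u^{-2}$ and $y=z/u$, and let $p_t$ be the density of $X+\sqrt t\,G$. In these variables,
$$\frac{dy}{dt}=-\tfrac12\nabla\log p_t(y),\qquad m=y+t\nabla\log p_t,\qquad \Sigma=tI+t^2\nabla^2\log p_t.\tag{4}$$

### A.2 A Code with a Sharp Threshold

**Lemma 8.** *There are $x_1,\dots,x_M\in\mathbb R^n$, with uniform distribution $\kappa$, such that:*

(a) *$|\langle x_i,x_j\rangle-s\mathbf 1_{i=j}|\le1$ for all $i,j$.*

(b) *For $w\in\{\Delta,k^{-7/2}\}$, the law $\kappa*N(0,(1+w)I)$ is within total variation $e^{-cw^2s}$ of $N(0,(1+w+P)I)$. Under noise $N(0,(1-w)I)$, a uniform codeword can be decoded with error probability at most $e^{-cw^2s}$.*

(c) *With probability at least $c$ over $a\sim\gamma$, the two largest values of $\langle a,x_i\rangle$ differ by at most $1/2$, and both exceed all others by at least $20$.*

*Proof.* Draw the $x_i$ independently from $N(0,PI)$. By Bernstein's inequality, each condition in (a) fails with probability at most $2e^{-cs^2}=o(M^{-2})$.

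For (b), consider the Gaussian channel with input $N(0,PI)$ and noise variance $t=1\pm w$. Its information density $\imath$ has the law of
$$\tfrac n2\log(1+P/t)+\sqrt{P/(t+P)}\sum_{l\le n}\xi_l\xi_l',$$
where the $\xi_l,\xi'_l$ are independent standard normals. Thus $|\imath-s/(2t)|\le ws/16$ outside probability $e^{-cw^2s}$.

For any $b>0$, Shannon's random coding bound says that the mean decoding error is at most $\Pr(\imath\le\log M+b)+e^{-b}$. The soft covering bound [8, 16] says that the mean total variation is at most $\Pr(\imath>\log M-b)+e^{-b/2}$. Take $b=ws/8$. By Markov's inequality, (b) holds with probability $1-o(1)$.

For (c), given $a$, the values are independent normals of variance $P|a|^2=(1+o(1))s$, and $2\log M=s+o(1)$. Their top two spacings therefore converge to independent exponentials of rates $1$ and $2$ [9]. The event in (c) has probability bounded below on average over codes, so (c) holds for a constant fraction of codes. ∎

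Run the ODE of $\kappa$ from $u_-=(1+\Delta)^{-1/2}$ to $u_+=(1-\Delta)^{-1/2}$, starting at $\sqrt{1+u_-^2P}\,a$. Let $\Psi(a)$ be the endpoint and $K(a)$ the integrated curvature. Let $\mathrm{dec}(a)$ be the most probable index at the endpoint, and define the residual
$$F(a)=\Psi(a)-u_+x_{\mathrm{dec}(a)} .$$
For $a\sim\gamma$, (b) shows that this trajectory has the marginals of $Z_u$ up to negligible total variation. Hence $(\mathrm{dec}(a),F(a))$ is negligibly close in law to a uniform index paired with an independent standard Gaussian.

### A.3 Near Ties Stretch the Flow

**Lemma 9.** *There is a set $\mathcal G$ with $\gamma(\mathcal G)\ge s^{-51}$ such that every $a\in\mathcal G$ has $\|\nabla\Psi(a)\|\ge s^{38}$, and $\|\nabla^2\Psi\|\le s^{100}$ within distance $s^{-51}$ of $a$.*

*Proof.* Let
$$\mathcal G=\{a:\ K(a)\le49\log s+1,\ \ \|\nabla\Psi(a)\|\ge s^{38}\}.$$
By Theorem 2, $K\le49\log s+2$ within distance $s^{-51}$ of $\mathcal G$. The tensor $\nabla^2m$ is $u^2$ times a third central moment, so it is $O(s^{3/2})$. Variation of constants gives $\|\nabla^2\Psi\|\le Cs^{3/2}e^{2K}\le s^{100}$ there. It remains to bound $\gamma(\mathcal G)$.

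*Step 1: dynamics of the weights.* The posterior weights are $\pi_i\propto e^{u\zeta_i}$, with $\zeta_i=\langle z,x_i\rangle-u|x_i|^2/2$. By (a),
$$|\zeta_i'-s\pi_i+s/2|\le\tfrac32,\qquad \|\Sigma\|\le s\max_i\pi_i+1.\tag{5}$$
For the second bound, note that $\Sigma\preceq\sum_i\pi_ix_ix_i^\top$. The nonzero eigenvalues of the latter are those of $(\langle x_i,x_j\rangle\pi_j)_{ij}$, whose absolute row sums are at most $s\pi_i+1$.

Say that a set $S$ of one or two indices *leads by* $b$ if $\min_S\zeta-\max_{S^c}\zeta\ge b$. Suppose $S$ initially leads by $5$. By (5), a positive difference $\zeta_i-\zeta_j$ has derivative at least $-3$. Since $u_+-u_-=o(1)$, the set $S$ leads by $4$ throughout.

Let $\Pi=\sum_S\pi_i$. The derivative of $\log\frac\Pi{1-\Pi}$ is the posterior average of $\zeta+u\zeta'$ over $S$ minus its posterior average over $S^c$. The average of $\pi_i$ is at least $\Pi/2$ over $S$ and at most $e^{-4u}\Pi$ over $S^c$. Therefore
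$$\Big(\log\frac{\Pi}{1-\Pi}\Big)'\ge4-3u+us\Pi\big(\tfrac12-e^{-4u}\big)\ge\frac{s\Pi}4 .$$
So $\Pi$ increases, and the integral of $s\Pi$ over the times with $1/s<\Pi<1-1/s$ is at most $8\log s$. By (5), all times before $\Pi$ reaches $1-1/s$ contribute at most $9\log s$ to $K$.

Afterwards, $\Sigma$ is within $O(1)$ of the covariance conditioned on $S$. If $S$ is a singleton, this gives $K\le10\log s$.

If $S=\{i,j\}$, then in this last phase $u\Sigma=B(u)vv^\top+O(1)$, where $B\ge0$ and $v=(x_i-x_j)/|x_i-x_j|$. Let $\xi'=u\Sigma\xi$, with $\xi=v$ at the start of the phase. Then $|\xi|\le2e^{\int B}$, so $\langle\xi,v\rangle e^{-\int B}$ has derivative $O(1)$ and stays above $1/2$. The earlier flow contracts no vector. Hence
$$\|\nabla\Psi\|\ge\tfrac12e^{\int B}\ge s^{-10}e^{K}.\tag{6}$$

*Step 2: crossing a tie.* Let $\mathcal A_{ij}$ be the event in (c) with top pair $\{i,j\}$. For $a\in\mathcal A_{ij}$, consider the segment $a+hv$ with $|h|\le6/\sqrt s$. Along it, the initial values of $\zeta_i$ and $\zeta_j$ change by $\pm(1+o(1))h\sqrt{s/2}$, and the others change by $o(1)$.

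Thus $\{i,j\}$ initially leads by $5$ on the whole segment. Moreover $\{i\}$ leads by $5$ at one end and $\{j\}$ at the other. So $K\le10\log s$ at both ends, and by continuity some point of the segment has $\zeta_i=\zeta_j$ at time $u_+$. There are two cases.

- If $K\ge49\log s$ at that point, then some point of the segment has $K=49\log s$. By Theorem 2 and (6), all points of the segment within $s^{-51}$ of it lie in $\mathcal G$.
- Otherwise, by Theorem 2, all points of the segment within $s^{-51}$ of the tie end with $\zeta_i-\zeta_j=o(1)$. They lie in the set $\mathcal U$ where the largest final weight is at most $2/3$. By (b), $\gamma(\mathcal U)$ is negligible.

Each segment therefore meets $\mathcal G\cup\mathcal U$ in length at least $s^{-51}$. The Gaussian density varies by a factor $1+o(1)$ along the segment, because $\langle a,v\rangle=O(s^{-1/2})$. Integrating over $a$ and $h$ gives
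$$s^{-51}\gamma(\mathcal A_{ij})\le\frac{24}{\sqrt s}\,\gamma\big((\mathcal G\cup\mathcal U)\cap\{\{i,j\}\text{ initially leads by }5\}\big).$$
The sets on the right are disjoint for different pairs. Summing and using (c) proves the lemma. ∎

### A.4 Layers and the Ideal Trajectory

Let $b_1=1$ and $b_{j+1}^2=b_j^2(1-\Delta)/(1+\Delta+P)$. Let $Q=(Q_1,\dots,Q_k)$ be independent Haar orthogonal matrices on $\mathbb R^D$. Given $Q$, define $\nu$ as the law of
$$X=\sum_{j=1}^kb_jQ_jV_j,\qquad V_j\sim\kappa^{\otimes L}\text{ independent}.$$
Then $|X|\le k\sqrt{L(s+1)}\le\sqrt D$. We call the $L$ indices defining $V_j$ the *word* of layer $j$. Put
$$P_j=P\sum_{i>j}b_i^2,\qquad t_0=1+\Delta-P_1,\qquad t_j=b_j^2(1-\Delta)-P_j\quad(j\ge1).$$
*Stage $j$* is the interval $[t_j,t_{j-1}]$. As $t$ decreases through it, $(t+P_j)/b_j^2$ runs from $1+\Delta$ to $1-\Delta$. Also $t_k\to e^{-2}>1/8$.

For a seed $g=g_0$, define the *ideal trajectory* $\bar y_t$ as follows, starting with $W_0=0$.

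- For $t\ge t_0$, let $\bar y_t=\sqrt{t+P_0}\,g$.
- In stage $j$, split $Q_j^\top g_{j-1}$ into $L$ blocks $a_l\in\mathbb R^n$. Run the code trajectory of A.2 from each block. Let $\bar y_t$ be $W_{j-1}$ plus $b_jQ_j$ times the vector of these trajectories, taken in the variable $y$ at noise variance $(t+P_j)/b_j^2$. The stage *selects* the word $(\mathrm{dec}(a_l))_l$ and sets
$$W_j=W_{j-1}+b_jQ_j(x_{\mathrm{dec}(a_l)})_l,\qquad g_j=Q_j(F(a_l))_l .$$
- For $t\le t_k$, let $\bar y_t=W_k+\sqrt t\,g_k$.

The pieces join continuously, since $\bar y_{t_j}=W_j+\sqrt{t_j+P_j}\,g_j$. On each piece,
$$d\bar y_t/dt=-\tfrac12\nabla\log q_t(\bar y_t-W),\tag{7}$$
where $W$ is the sum of the layers selected so far. In stage $j$, $q_t$ is the density of $b_jQ_jV_j+N(0,(t+P_j)I)$. In the first and last pieces it is Gaussian, with variance $t+P_0$ and $t$ respectively.

Fix $Q$ and let $g\sim\gamma$. By A.2 and induction, the words selected through stage $j$, together with $g_j$, are negligibly close in law to uniform words and an independent standard Gaussian. Likewise, at each time $t$, the selected words together with $\bar y_t-W$ are negligibly close in law to uniform words and an independent sample of $q_t$.

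Call $g$ *regular* if $||g_j|-\sqrt D|\le\log D$ for all $j$, and every block $F(a_l)$ of every stage has norm in $(1\pm0.1)\sqrt n$. A Gaussian seed is regular with probability $1-o(1)$, uniformly in $Q$.

### A.5 Ideal Trajectories Separate

**Lemma 10.** *Fix $g,g'$ with $\sin\angle(g,g')\ge2^{-k/2}$. The probability over $Q$ that both are regular and select the same words at every stage is $o(1)$, uniformly in $g,g'$.*

*Proof.* Condition on $Q_1,\dots,Q_{j-1}$. Suppose $g_{j-1},g'_{j-1}$ have norms $r\sqrt D,r'\sqrt D$, with $r,r'=1+O(\log D/\sqrt D)$. Let $\theta$ be their angle, $\rho=\sin\theta$ and $\rho_*=s^{-68}$. Let $\mathcal B$ be the event that at stage $j$ both seeds select the same word and meet the regularity conditions. We claim that each of the following has probability $O(\log D/\sqrt s)=o(1/k)$:

1. the event that $\mathcal B$ holds and $\sin\angle(g_j,g_j')<2\rho$, when $0<\rho<\rho_*$;
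2. the event $\mathcal B$, when $\rho\ge\rho_*$.

The lemma follows by a union bound, since fewer than $k$ doublings bring the sine above $\rho_*$.

Number the blocks from $0$, and look only at $l=0,\dots,L'$ with $L'=s^{69}$. These involve $O(D/s)$ coordinates. The first $p$ rows of two columns of a Haar matrix, multiplied by $\sqrt D$, are within total variation $O(p/D)$ of independent standard normals [10]. At a cost of $O(1/s)$, we may therefore evaluate events determined by these blocks under the model
$$a_l=r\alpha_l,\qquad a_l'=r'(\alpha_l\cos\theta+\rho\,\xi_l),$$
with all $\alpha_l,\xi_l$ independent standard Gaussians.

*Case 1.* On the event in question, $g_j'$ is within $2.2\rho\sqrt D$ of a multiple of $g_j$. Put $\lambda=\langle F(a_0'),F(a_0)\rangle/|F(a_0)|^2$. Block $0$ shows that the multiplier is within $2.2\rho\sqrt D/|F(a_0)|$ of $\lambda$. By regularity and equality of the words, for every $l$,
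$$\big|\Psi(a_l')-u_+x_{\mathrm{dec}(a_l)}-\lambda F(a_l)\big|\le5\rho\sqrt D=5\rho s^{37}.\tag{8}$$

We bound the probability that (8) holds for all $l\le L'$ under the model. The vector $(r'\alpha_l\cos\theta)_{l\le L'}$ is within total variation $O(\log D/\sqrt s)$ of a standard Gaussian, and $L'\gamma(\mathcal G)\ge s^{18}$. So outside probability $O(\log D/\sqrt s)$, some $l\ge1$ has $a_*:=r'\alpha_l\cos\theta\in\mathcal G$.

Condition on all the $\alpha$'s and on $\xi_0$, and take the first such $l$. Then only $\Psi(a_l')$ is random in (8). Except with negligible probability, $|\xi_l|\le2s^2$. In that case Lemma 9 gives
$$|\Psi(a_l')-\Psi(a_*)-r'\rho\nabla\Psi(a_*)\xi_l|\le3s^{104}\rho^2\le\rho s^{37}.$$
In some direction, the linear term is a normal variable of standard deviation at least $r'\rho s^{38}$. Hence (8) has conditional probability $O(1/s)$.

*Case 2.* Let $\phi(\varrho)$ be the probability that $\mathrm{dec}(r'\,\cdot)$ differs on two standard Gaussians of correlation $\varrho$. The Hermite expansion shows that $\phi$ is nonincreasing on $[0,1]$. Also $\phi(0)\ge1/2$, because the decoded index is nearly uniform.

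Rotate a Gaussian into an independent one in $\ell=\lceil2/\rho_*\rceil$ equal steps. A union bound gives $\phi(\cos\frac\pi{2\ell})\ge1/(2\ell)$. Since $\cos\frac\pi{2\ell}\ge1-\rho^2$, we get $\phi(1-\rho^2)\ge\rho_*/6$.

Two copies of $a_l'/r'$ that share $\alpha_l$ have correlation $1-\rho^2$. If their indices differ, one of them differs from $\mathrm{dec}(a_l)$. So each block has $\mathrm{dec}(a_l')\ne\mathrm{dec}(a_l)$ with probability at least $\rho_*/12$. All blocks agree with probability at most $e^{-L'\rho_*/12}=e^{-s/12}$. ∎

### A.6 The True Flow Follows the Ideal Trajectory

In this subappendix $Q$ is fixed, and all bounds are uniform in it. For $w\in\{\Delta,k^{-7/2}\}$, call layer $i$ *hidden* at time $t$ if $t+P_i\ge b_i^2(1+w)$, and *resolved* if $t+P_i\le b_i^2(1-w)$.

**Lemma 11.** *Let $t\ge1/16$ and $Y=X+\sqrt t\,G$, with $X\sim\nu$. Suppose the layers up to $j$ are resolved, with words $J$ and sum $W$, and the layers after $j'\in\{j,j+1\}$ are hidden. Let $q$ be the density of the remaining layer, if any, plus $N(0,(t+P_{j'})I)$. Then:*

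1. *$J$ can be decoded from $Y$ with error probability at most $e^{-cw^2s}$, and the law of $Y-W$ is within total variation $e^{-cw^2s}$ of $q$.*
2. *Outside probability $e^{-cw^2s}$, the gradient and Hessian of $\log p_t$ at $Y$ are within $e^{-cw^2s}$ of those of $\log q$ at $Y-W$.*

*Proof.* Since $w^2s\ge k$, factors polynomial in $D$ are absorbed by changing $c$.

Replace the hidden layers by Gaussians, from last to first. When layer $i$ is replaced, it sees Gaussian noise of variance $t+P_i$, so Lemma 8(b) applies to its blocks.

Decode the resolved layers from first to last. For layer $i$, subtract the earlier layers, and add noise until $t+P_i=b_i^2(1-w)$. At this noise level all later layers are hidden, so Lemma 8(b) applies again. This proves the first claim. Let $\eta$ bound both of its errors.

Let $\tilde q$ be the true density of $Y-W$, and define
$$f(y)=\log p_t(y)-\log\big(\Pr(J)\,q(y-W)\big).$$
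Then $f(Y)$ equals $\log(\tilde q/q)(Y-W)$ minus the logarithm of the posterior probability of $J$. That posterior probability has mean at least $1-2\eta$, and $\mathbb E|q/\tilde q-1|\le2\eta$. Hence $f(Y)=O(\eta^{1/2})$ outside probability $O(\eta^{1/2})$.

Translating $Y$ by a vector of length $h$ changes the law of $(J,Y)$ by at most $4h$ in total variation. The second and third derivatives of $f$ are bounded by $\mathrm{poly}(D)$, since both densities are Gaussian smoothings of bounded laws. Coordinate difference quotients with $h=\eta^{1/4}$ thus give $|\nabla f(Y)|\le\mathrm{poly}(D)\eta^{1/4}$ outside probability $\mathrm{poly}(D)\eta^{1/4}$. Repeating the argument for $\nabla f$, with $h=\eta^{1/8}$, bounds the Hessian. ∎

At time $t_k$ all layers are resolved. Call a tuple of $k$ words *reliable* if the optimal decoder at that time recovers it with probability at least $3/4$. All but a negligible fraction of tuples are reliable. For two distinct reliable tuples, the noisy laws are at total variation at least $1/2$. Their points in $\mathbb R^D$ are therefore at distance at least $\frac12\sqrt{2\pi t_k}>0.4$.

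**Lemma 12.** *With probability $1-o(1)$, a seed $g\sim\gamma$ is regular, selects a reliable tuple, and has the following property. Every curve $z$ on $[0,4]$ with*
$$|z(0)-g|+\int_0^4|z'-m^\nu_u(z)|\,du\le e^{-k^{5.9}}$$
*satisfies $m_4^\nu(z(4))=W_k+o(1)$.*

*Proof.* Only the last property remains to be shown. Let $\bar z(u)=u\bar y_{1/u^2}$. By A.4 and Lemma 11, at each time the selected words and $\bar y_t$ are negligibly close in law to $(J,Y)$. So the estimates of Lemma 11 hold along the ideal trajectory.

*Defect.* By (4) and (7), the defect at time $u$ is $t|\nabla\log q_t(\bar y_t-W)-\nabla\log p_t(\bar y_t)|$. Lemma 11 with $w=\Delta$ bounds it by $t\eta$ outside probability $\eta$, for some negligible $\eta$. It is also always at most $\mathrm{poly}(D)(1+|g|)$, since this bounds both $|\bar z'|$ and $|m^\nu|$. Splitting the integral at $u=\eta^{1/4}$ and using Cauchy–Schwarz shows that the total defect has negligible mean.

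*Curvature.* We always have $\|\Sigma\|\le D$, so the times $u\le1/D$ contribute at most $1$ to $K(\bar z)$. For later times, consider the $k$ windows
$$|(t+P_j)/b_j^2-1|<k^{-7/2}.$$
Outside them, Lemma 11 applies with $w=k^{-7/2}$ and a Gaussian $q$. Then (4) gives $\mathbb E\|\Sigma\|=O(1)$.

Inside them, use $w=\Delta$. The Hessian of $\log q_t$ is block diagonal after rotation, with blocks of norm $O(s)$, so $\mathbb E\|\Sigma\|=O(s)$. The windows have total length $O(k^{-5/2})$. Hence $\mathbb EK(\bar z)=O(k^{5.5})$.

With probability $1-o(1)$, then, the total defect is negligible and $K(\bar z)\le k^{5.75}$. Apply Theorem 2 to $\bar z$ and the exact solution from $g$, and then to that solution and $z$. This gives $|z(4)-\bar z(4)|\le e^{-k^5}$.

Finally, $\bar z'(4)=W_k$, and the defect at $u=4$ is negligible with probability $1-o(1)$. Since $m^\nu_4$ is $4D$-Lipschitz, the claim follows. ∎

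### A.7 Making Distinct Atoms Far Apart

Put $A=D^3$, $D'=A^2$ and $d_0=D+D'$. We append to $X$ a tag in $\mathbb R^{D'}$ that carries almost no information about $X$ for $u\le4$.

**Lemma 13.** *To each tuple of words $J$ one can assign a finite set $\mathcal H_J$ in the ball of radius $CA$ in $\mathbb R^{D'}$, with two properties. First, all points of all these sets are at mutual distance at least $c_1A$, for an absolute constant $c_1>0$. Second, let $\hat\nu$ be the law of $(X,H)$, where $H$ is uniform on the set assigned to the words of $X$. For $u\le4$ and $|z^{(2)}|\le20A$, the densities of $Z_u$ under $\hat\nu$ and $\nu\otimes\gamma$ at $(z^{(1)},z^{(2)})$ have ratio negligibly close to $1$, and their denoisers differ negligibly.*

*Proof.* In this range, $\psi(H)=e^{u\langle z^{(2)},H\rangle-u^2|H|^2/2}$ is at most $e^{200D'}$, and its Gaussian mean is at least $17^{-D'/2}$. It suffices that, on every $\mathcal H_J$, the averages of $\psi$ and $H\psi$ match their Gaussian means within $e^{-3D'}$.

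Condition $\gamma$ on a ball of radius $CA$. For large $C$, this changes the means by less than $e^{-4D'}$. Let each $\mathcal H_J$ consist of $e^{C'D'}$ independent draws from the conditioned law. There are at most $e^{D}$ tuples. For large $C'$, Hoeffding's inequality on a net of $e^{O(D'^2)}$ pairs $(u,z^{(2)})$ gives the required accuracy for all tuples, with probability $1-o(1)$.

Two draws are within distance $c_1A$ with probability at most $(Cc_1)^{D'}$. For small $c_1$, a union bound gives the separation. ∎

Call a random seed *typical* if, conditionally on $Q$, it lies in any set $S$ with probability at most $5\gamma(S)+o(1)$, uniformly in $S$ and $Q$.

**Proposition 14.** *Let $T$ be the map of $\hat\nu$ at a horizon $d_0\le U\le e^{\sqrt k}$. Let $(g,g')$ be a pair of typical seeds in $\mathbb R^D$, independent of $Q$, with $\sin\angle(g,g')\ge2^{-k/2}$ with probability $1-o(1)$. Let $\mathbf g,\mathbf g'$ be typical seeds in $\mathbb R^{d_0}$ whose first components are negligibly close to $g,g'$. Then, with probability $1-o(1)$, $T(\mathbf g)$ and $T(\mathbf g')$ are within $o(1)$ of two distinct atoms of $\hat\nu$.*

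*Proof.* With probability $1-o(1)$ we have $|\mathbf g^{(2)}|\le2A$. By Lemma 13, on $[0,4]$ the second component of the trajectory stays negligibly close to $\sqrt{1+u^2}\,\mathbf g^{(2)}$. The first component solves the ODE of $\nu$ with negligible defect. By Lemma 12, the first component $m^{(1)}$ of the denoiser equals $W_k+o(1)$ at $u=4$.

For $u\ge4$, $X$ is decodable with negligible error, so $\mathbb E\operatorname{tr}\operatorname{Cov}(X\mid Z_u)$ is negligible. Along the trajectory, (3) gives
$$\big|\tfrac d{du}m^{(1)}\big|\le C(A|\mathbf g|+UA^2)\sqrt{\operatorname{tr}\operatorname{Cov}(X\mid Z_u=z(u))}.$$
For a Gaussian seed, the total change of $m^{(1)}$ on $[4,U]$ therefore has negligible mean. Also, the distances from $T$ to the final denoiser and to the nearest atom both have mean square at most $d_0/U^2=o(1)$. The resulting events of probability $1-o(1)$ carry over to typical seeds.

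So $T(\mathbf g)$ is within $o(1)$ of an atom whose first component is $W_k+o(1)$. The same holds for $\mathbf g'$ with $W_k'$. By Lemmas 10 and 12, the two selected tuples are distinct and reliable with probability $1-o(1)$. In that case $|W_k-W_k'|>0.4$. ∎

## Appendix B. Deferred Proofs

Given $d$, take the largest $k$ with $d_0\le d$, so that $k=\Theta(d^{1/3552})$. Pad the data with zero coordinates, on which both samplers leave $z$ unchanged.

All distributions below lie in a ball of radius $R=CA=O(\sqrt d)$. Dividing the data by $R$ multiplies $u$ by $R$ and leaves $z$ unchanged. For small $c_0$, the hypotheses of Section 5 therefore become $d_0\le U\le e^{\sqrt k}$ and $N\le e^{\sqrt k}$ in the units of Appendix A. After rescaling, distinct atoms of $\hat\nu$ are a constant distance apart.

### B.1 Proof of Theorem 5

Let $v=2^{-k/4}e_1$. A Gaussian seed and its translate by $v$ are both typical, since their laws are within total variation $|v|$. With probability $1-o(1)$, the sine of the angle between their first components is at least $c|v|/\sqrt D\ge2^{-k/2}$. Apply Proposition 14, fix a $Q$ for which the failure probability is $o(1)$, and rescale.

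An approximating map as in the statement is accurate at both $g$ and $g+v$ with probability at least $1/3-o(1)$. So it changes by at least $c_0/3$ across some such pair. ∎

### B.2 Proof of Theorem 6

Let $\omega=e^{-k^{3/4}}$. Let $\mu$ be the mixture of $\hat\nu$ and its translate by $-Ae_1$, with weights in the ratio $1:\omega$. We show that DDIM fails on $\mu$ or on $\hat\nu$.

Write $O^*(\cdot)$ for bounds up to factors polynomial in $D$ and $U$, so that $O^*(\omega)=o(1/N)$. Let $a$ be the first coordinate of the seed $\mathbf g$, and condition on
$$\mathcal A=\{0.1\le a\le3,\ \ \tfrac12\sqrt D\le|\mathbf g^{(1)}|\le2\sqrt D,\ \ |\mathbf g^{(2)}|\le2A\}.$$
This event has probability greater than $0.45$.

*Step 1: the translate acts as a change of seed.* Suppose the first coordinate of $z$ is at least $-u\sqrt D$. Comparing each atom with its translate shows that the translate has posterior weight at most $\omega e^{-u^2A^2/4}$. So $m^\mu-m^{\hat\nu}$ and its Jacobian are $O^*(\omega e^{-u^2A^2/4})$ there. Since $a\ge0.1$, both the DDIM iterates and the ODE trajectory of $\mu$ stay in this region.

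Define seeds $\tilde{\mathbf g}$ and $\hat{\mathbf g}$ by
$$\mathrm{DDIM}_{\hat\nu}(\tilde{\mathbf g})=\mathrm{DDIM}_\mu(\mathbf g),\qquad T_{\hat\nu}(\hat{\mathbf g})=T_\mu(\mathbf g).\tag{9}$$
Let $\tilde z_i$ and $z_i$ be the two DDIM sequences. Inverse steps are $1$-Lipschitz, so
$$|\tilde z_i-z_i|\le\sum_{l\ge i}h_l\,|m^\mu_{u_l}(z_l)-m^{\hat\nu}_{u_l}(z_l)|=O^*(\omega e^{-u_i^2A^2/4}).\tag{10}$$

The map $\mathbf g\mapsto\tilde{\mathbf g}$ is a diffeomorphism with Jacobian determinant
$$\prod_i\frac{\det(I+h_i\nabla m^\mu_{u_i}(z_i))}{\det(I+h_i\nabla m^{\hat\nu}_{u_i}(\tilde z_i))}=1+O^*(\omega).$$
Here we used (10), the bound $\|\nabla^2m\|\le8U^2R^3$, and the fact that $\log\det$ is $1$-Lipschitz in trace norm on matrices $\succeq I$. The map moves points by $O^*(\omega)$. Therefore, for every set $S$,
$$\Pr(\mathcal A,\ \tilde{\mathbf g}\in S)\le(1+o(1))\gamma(S).\tag{11}$$
Replacing sums by integrals, and the product by Liouville's formula, gives (10) and (11) for $\hat{\mathbf g}$. Both seeds are thus typical.

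*Step 2: a model independent of $Q$.* Put $u_*=D^{-2}$. By (10), times after $u_*$ affect the two seeds negligibly. For $0<u\le u_*$, the smoothed density of $\nu$ satisfies
$$p_t(y)=\varphi_{t-t_0}(y)\,\mathbb E\exp\frac{\langle y,Y\rangle-|Y|^2/2}{t-t_0},\qquad Y\sim p_{t_0},$$
where $\varphi_{t-t_0}$ is the centered Gaussian density of variance $t-t_0$. By (4), the denoiser depends on the law of $Y$ only through $t/(t-t_0)$ times its mean under this tilt.

If $|z|\le2D$, then $|y|/(t-t_0)\le4/D$, so the weight has mean $1+o(1)$ and bounded fourth moment. By Lemma 11, $p_{t_0}$ is negligibly close in total variation to $N(0,(t_0+P_0)I)$. By Cauchy–Schwarz, replacing $\nu$ by $N(0,P_0I)$ changes both $\log p_t$ and the denoiser negligibly. The case $u=0$ follows by continuity.

Put $\lambda(u)=\sqrt{1+u^2P_0}$. Combining the above with Lemma 13, the first component of $m^\mu$ is, up to negligible error,
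$$\frac{uP_0}{\lambda^2}z-\frac A{\lambda^2}\,\frac{\omega\ell}{1+\omega\ell}\,e_1,\qquad \ell=\exp\Big(-\frac{uA\langle z,e_1\rangle+u^2A^2/2}{\lambda^2}\Big).\tag{12}$$
Here $z$ denotes the first component of the state, and the estimate holds for $u\le u_*$, $|z|\le D$ and $|z^{(2)}|\le20A$. The same formula with $\omega=0$ holds for $m^{\hat\nu}$. All four trajectories in (9) stay in this range while $u\le u_*$.

The field (12) is $1$-Lipschitz where $\langle z,e_1\rangle\ge0$. So errors grow by a factor $O(U)$ at most, including over the step that crosses $u_*$.

Let $\lambda_0=1$ and $\lambda_{i+1}=\lambda_i(1+h_iu_iP_0/\lambda(u_i)^2)$. The Euler iterates of (12) have the form $\lambda_i(\mathbf g^{(1)}-S_ie_1)$, and its exact solution has the form $\lambda(u)(\mathbf g^{(1)}-S(u)e_1)$. Let $\tilde S$ be the value of $S_i$ at the first grid point after $u_*$, and let $\hat S=S(u_*)$. The first components of $\tilde{\mathbf g}$ and $\hat{\mathbf g}$ are then negligibly close to
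$$\mathbf g^{(1)}-\tilde Se_1\qquad\text{and}\qquad\mathbf g^{(1)}-\hat Se_1.\tag{13}$$
The shifts $\tilde S,\hat S$ depend only on $a$, and they and their derivatives are $O^*(\omega)$. So the seeds in (13) are typical and independent of $Q$.

*Step 3: the shifts differ.* Define
$$f(u)=A\lambda^{-3}\exp\big(-Aau/\lambda-A^2u^2/(2\lambda^2)\big).$$
Convexity of $\lambda$ gives $\lambda_i\le\lambda(u_i)$, and for $u_i\le u_*$ we have $\lambda_{i+1}\le\lambda(u_i)(1+h_i)$. Expanding (12) to first order in $\omega$ and using $a>0$,
$$\hat S=\omega\int_0^{u_*}f+O^*(\omega^2),\qquad \tilde S\ge\omega\sum_{u_i\le u_*}\frac{h_if(u_i)}{1+h_i}-O^*(\omega^2).$$

On $[0,u_*]$ we have $(\log f)'\le-A/20$. Since $(1-e^{-x})/x\le1/(1+x/2)$, step $i$ contributes at most $h_if(u_i)/(1+Ah_i/40)$ to the integral. The sum therefore exceeds the integral by at least
$$\sum_{u_i\le u_*}f(u_i)\Big(\frac A{40}-1\Big)\frac{h_i}{1+h_i}\cdot\frac{h_i}{1+Ah_i/40}\ \ge\ cA^2\sum_{u_i\le1/A}\min\{h_i,1/A\}^2\ \ge\ \frac cN .$$
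The first inequality uses $f\ge cA$ on $[0,1/A]$. The second is Cauchy–Schwarz, because the minima add up to at least $1/A$.

Hence $\tilde S-\hat S\ge c\omega/N$. The sine of the angle between the seeds in (13) is at least $c\omega/(N\sqrt D)\ge2^{-k/2}$.

*Step 4: conclusion.* By Proposition 14, there is a $Q$ such that $|T_{\hat\nu}(\tilde{\mathbf g})-T_{\hat\nu}(\hat{\mathbf g})|\ge c_1A/2$ with probability $1-o(1)$ given $\mathcal A$. On that event, (9) shows that DDIM errs by at least $c_1A/4$ either on $\mu$ at $\mathbf g$ or on $\hat\nu$ at $\tilde{\mathbf g}$. By (11), the two failure probabilities under a Gaussian seed sum to at least $0.45-o(1)$. One of them exceeds $1/5$. Rescaling completes the proof. ∎

### B.3 Proof of Theorem 7

Take the rescaled distribution and the vector $v$ of B.1, with atoms at mutual distance at least $2c_2$. For a set $S$ of atoms, let $\chi(y)=\max\{0,c_2-\operatorname{dist}(y,S)\}$. This function is $1$-Lipschitz.

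With probability $1-o(1)$, $T(g)$ and $T(g+v)$ are within $o(1)$ of distinct atoms. Averaging over a uniformly random $S$, we can fix $S$ with
$$\mathbb E|\chi(T(g+v))-\chi(T(g))|\ge c_2/2-o(1).$$

Partition $\mathbb R^d$ into cubes of side $\sqrt{|v|}$. The points $g$ and $g+v$ share a cube with probability $1-o(1)$. So the oscillation of $\chi\circ T$ over the cube containing $g$ has mean at least $c_2/3$. After replacing $\chi$ by $-\chi$ if necessary, the maximum over that cube exceeds $\chi(T(g))$ by at least $c_2/6$ on average.

Keep finitely many cubes carrying almost all the Gaussian mass, and choose an interior near-maximizer $x_*$ in each. Within each cube, run the field $-\vartheta(x)(x-x_*)$ for a long time. Here $\vartheta\ge0$ is a smooth bump supported inside the cube and equal to $1$ on a slightly smaller cube containing $x_*$. This gives a diffeomorphism $\psi$ that preserves each cube and satisfies
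$$\mathbb E\chi(T(\psi(g)))\ge\mathbb E\chi(T(g))+c_2/7 .$$
It acts monotonically on rays from $x_*$, so every $\psi_\tau=(1-\tau)\mathrm{id}+\tau\psi$ with $\tau\in[0,1]$ is also a diffeomorphism.

Let $\tau(u)$ increase smoothly from $0$ to $1$ on $[0,1]$, with $\tau'\le2$, and stay equal to $1$ afterwards. The curves $u\mapsto\Phi_u(\psi_{\tau(u)}(g))$ are the trajectories of a smooth field $\hat m$. Since $\|\nabla\Phi_u\|\le e^{1/2}$ for $u\le1$,
$$\sup|\hat m-m|\le2e^{1/2}\sqrt{d|v|}\le\exp(-d^{c_0}).$$
The output of this ODE is $T(\psi(g))$. Its law is at $W_1$ distance at least $c_2/7$ from the law of $T(g)$, which is within $\sqrt d/U=o(1)$ of $\mu$. ∎
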